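# A short proof of the linear description of the integer hull of weak k-majorization polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $1\le k<n$ and let $q\in\mathbb Z^k$ be nonincreasing. We give a short, self-contained proof of Dahl's theorem that the set size inequalities and the $q$-average inequalities describe the convex hull of the integral vectors in $\mathbb R^n$ that are weakly $k$-majorized by $q$. The $q$-average inequalities say that one real number can be placed between two lists of bounds. Rounding this number up and down gives two feasible integral vectors, and a convex combination of these weakly sub-majorizes the given point. The method also yields the vertices of the hull and, for strictly decreasing $q$, its facets.

*Keywords:* Majorization; integer hull; polyhedral combinatorics.

## 1 Introduction

Majorization compares two vectors through the sums of their largest components. In *weak $k$-majorization*, introduced by Dahl [1], only the first $k$ such sums are compared. For $x\in\mathbb R^n$ and a nonincreasing $q\in\mathbb R^k$, one writes $x\prec_k q$ if

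$$\sum_{j=1}^r x_{[j]}\le\sum_{j=1}^r q_j\qquad\text{for } r=1,\dots,k,$$

where $x_{[j]}$ is the $j$th largest component of $x$. These vectors $x$ form a polyhedron $P(q;k)$. The convex hull of its integral points is denoted by $Q(q;k)$.

The main theorem of [1] (Theorem 14 there) gives a complete linear description of $Q(q;k)$ when $k<n$ and $q$ is integral, positive and strictly decreasing. Its proof solves every linear program over the proposed system. This requires the optimal solutions over $P(q;k)$, a parametric integer program, the generators of a family of cones, a decomposition of these cones, and a study of certain edges. Vertex and facet descriptions were later published by Dahl and Margot [2]. We had access only to the abstract of [2], so all comparisons of proofs and statements below refer to [1].

We prove the theorem, for every nonincreasing integral $q$, without any of these steps. Given a solution $x$ of the system, we write down a point of $Q(q;k)$ that weakly sub-majorizes $x$. The only outside facts used in the proof are the separating hyperplane theorem and the rearrangement inequality.

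Several ingredients are known. The inequalities and the rounded $q$-averages are due to Dahl [1]. Lemma 1 is the weak form of a theorem of Rado [6] (see also [4]), with the classical proof by separation. Kim, Tawarmalani and Richard [3] use Rado's theorem systematically to convexify symmetric sets, and they too majorize a given point by an explicit vector. Lemma 2 is an instance of mixed-integer rounding [5]. Our contribution is to rewrite the $q$-average inequalities in the form (7), and to read off the majorizing point from that form.

Section 2 contains three short lemmas, and section 3 proves the theorem. Section 4, which is not needed for that proof, derives the vertices and facets and corrects the facet criterion of [1].

**Notation.** Unless stated otherwise, $1\le k<n$ and $q_1\ge\dots\ge q_k$ are integers. We write $\mathbb N_r=\{1,\dots,r\}$, $\mathbb N_0=\emptyset$, $x(S)=\sum_{j\in S}x_j$ and $Q_r=q(\mathbb N_r)$. The vector $x$ with its components permuted by $\pi$ is $\pi x$, and a set is *symmetric* if it is invariant under all such permutations. The unit vectors are $e_1,\dots,e_n$. For $0\le s<k$ put

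$$\bar q_s=\frac{Q_k-Q_s}{k-s},\qquad m_s=\lfloor\bar q_s\rfloor,\qquad \delta_s=Q_k-Q_s-(k-s)m_s,\qquad \mu_s=k-s-\delta_s .$$

Thus $\bar q_s$ is the average of $q_{s+1},\dots,q_k$, and $1\le\mu_s\le k-s$.

## 2 Weak majorization and rounded q-averages

The set of integral points of $P(q;k)$ is symmetric and is closed under subtracting nonnegative integral vectors. Taking convex hulls, we see that $Q(q;k)$ is symmetric and that $Q(q;k)-\mathbb R^n_+=Q(q;k)$. Hence, if $y\in Q(q;k)$, then $Q(q;k)$ contains the polyhedron

$$D(y)=\operatorname{conv}\{\pi y\mid \pi\text{ a permutation}\}-\mathbb R^n_+ .$$

**Lemma 1** *Let $x,y\in\mathbb R^n$, with $x$ nonincreasing and $x(\mathbb N_r)\le y(\mathbb N_r)$ for $r=1,\dots,n$. Then $x\in D(y)$.*

**Proof.** Otherwise there is a $c$ with $c^Tx>\sup\{c^Tz\mid z\in D(y)\}$, and $c\ge0$ because the supremum is finite. Sorting $c$ in nonincreasing order leaves the supremum unchanged and does not decrease $c^Tx$. So we may assume $c_1\ge\dots\ge c_n\ge c_{n+1}:=0$. But then

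$$c^Ty-c^Tx=\sum_{r=1}^n(c_r-c_{r+1})\big(y(\mathbb N_r)-x(\mathbb N_r)\big)\ge0,$$

a contradiction. $\square$

The points $y$ that we need are specified by their partial sums. For real $\lambda$ define

$$f_s(\lambda)=\min\{\,Q_s,\ \ Q_s-\mu_s(\lambda-m_s),\ \ Q_k-(k-s)\lambda\,\}\qquad\text{for }0\le s<k, \tag{1}$$

$$f_t(\lambda)=Q_k+(t-k)\lambda\qquad\text{for }k\le t\le n. \tag{2}$$

**Lemma 2** *Each of $f_0,\dots,f_n$ is affine between consecutive integers. For every integer $m$,*

$$f_r(m)=\min\{Q_r,\ Q_k-(k-r)m\}\qquad\text{for }0\le r\le k. \tag{3}$$

**Proof.** Only the functions (1) need an argument. The three terms in (1) have slopes $0\ge-\mu_s\ge-(k-s)$. The first two agree at $m_s$. The last two agree at $m_s+1$, since $Q_k-(k-s)(m_s+1)=Q_s-\mu_s$. So $f_s$ equals the first term for $\lambda\le m_s$, the second on $[m_s,m_s+1]$, and the third for $\lambda\ge m_s+1$. Both claims follow. $\square$

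For $\lambda\le m_0$ we have $f_0(\lambda)=0$, so there is a unique $q^\lambda\in\mathbb R^n$ with

$$q^\lambda(\mathbb N_r)=f_r(\lambda)\qquad\text{for }r=0,\dots,n.$$

For integers $\lambda$ with $q_k\le\lambda\le m_0$, these are the *rounded $q$-averages* of [1].

**Lemma 3** *For every real $\lambda\le m_0$ we have $q^\lambda\in Q(q;k)$.*

**Proof.** Let $m\le m_0$ be an integer. Then $q^m$ is integral. Both terms in (3) are concave in $r$, hence so is their minimum, and therefore $q^m_1\ge\dots\ge q^m_k$. Moreover $q^m_k=\max\{q_k,m\}$ by (3), and $q^m_j=m$ for $j>k$. So $q^m$ is nonincreasing, and (3) gives $q^m\prec_k q$.

For general $\lambda\le m_0$ we have $\lceil\lambda\rceil\le m_0$. By Lemma 2, $q^\lambda$ is a convex combination of $q^{\lfloor\lambda\rfloor}$ and $q^{\lceil\lambda\rceil}$. $\square$

## 3 Linear description of the integer hull

### 3.1 The inequalities

The polyhedron $P(q;k)$ is defined by the *set size inequalities*

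$$x(S)\le Q_{|S|}\qquad\text{for }S\subseteq\mathbb N_n,\ 1\le|S|\le k. \tag{4}$$

Let $x\in P(q;k)$ be nonincreasing and let $0\le s<k<t\le n$. Then $x(\mathbb N_t)\le Q_k+(t-k)x_k$ and $x(\mathbb N_s)+(k-s)x_k\le Q_k$, that is,

$$\frac{x(\mathbb N_t)-Q_k}{t-k}\ \le\ x_k\ \le\ \frac{Q_k-x(\mathbb N_s)}{k-s}. \tag{5}$$

There is one *$q$-average inequality* for each pair $S\subset T\subseteq\mathbb N_n$ with $s=|S|<k<t=|T|$, where $S=\emptyset$ is allowed:

$$(t-s-\delta_s)\,x(S)+(k-s-\delta_s)\,x(T\setminus S)\le(t-k)Q_s+(k-s-\delta_s)\big(Q_k+(t-k)m_s\big). \tag{6}$$

These are the inequalities (20) of [1] and their permutations. The left side of (6) equals $(t-k)x(S)+\mu_sx(T)$. Dividing by $(t-k)\mu_s$ therefore turns (6) into

$$\frac{x(T)-Q_k}{t-k}\ \le\ m_s+\frac{Q_s-x(S)}{\mu_s}. \tag{7}$$

The system (4), (7) is symmetric. For a nonincreasing $x$ it suffices to check (7) with $S=\mathbb N_s$ and $T=\mathbb N_t$.

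**Lemma 4** *The $q$-average inequalities are valid for $Q(q;k)$.*

**Proof.** It suffices to consider an integral, nonincreasing $x\in P(q;k)$. Since $x_k$ is an integer, (3), (4) and (5) give

$$x(\mathbb N_r)\le f_r(x_k)\qquad\text{for }r=0,\dots,n. \tag{8}$$

In particular $x(\mathbb N_s)\le Q_s-\mu_s(x_k-m_s)$ for $s<k$, so the right side of (7) is at least $x_k$. By (5), the left side is at most $x_k$. $\square$

### 3.2 Completeness

**Theorem 5** (Dahl [1]) *Let $1\le k<n$ and let $q\in\mathbb Z^k$ be nonincreasing. Then $Q(q;k)$ is the solution set of the set size inequalities (4) and the $q$-average inequalities (6).*

The left side of (7) depends only on $T$ and the right side only on $S$. So a single number $\lambda$ lies between all the left sides and all the right sides. We compare $x$ with $q^\lambda$.

**Proof.** By Lemma 4, every point of $Q(q;k)$ satisfies the system. Conversely, let $x$ satisfy (4) and (7). By symmetry we may assume that $x$ is nonincreasing. Put

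$$\lambda=\max_{k<t\le n}\frac{x(\mathbb N_t)-Q_k}{t-k}.$$

Then $x(\mathbb N_t)\le f_t(\lambda)$ for $t>k$, and by (4) also for $t=k$. For $0\le s<k$, the inequalities (4), (7) and (5) give, respectively,

$$x(\mathbb N_s)\le Q_s,\qquad x(\mathbb N_s)\le Q_s-\mu_s(\lambda-m_s),\qquad x(\mathbb N_s)\le Q_k-(k-s)\lambda .$$

Together these say that $x(\mathbb N_s)\le f_s(\lambda)$. For $s=0$ the middle one says that $\lambda\le m_0$.

Hence $q^\lambda\in Q(q;k)$ by Lemma 3, and $x(\mathbb N_r)\le q^\lambda(\mathbb N_r)$ for all $r$. Lemma 1 now gives $x\in D(q^\lambda)\subseteq Q(q;k)$. $\square$

**Example.** Let $n=5$ and $q=(7,2,1)$, so that $q^1=(7,2,1,1,1)$ and $q^2=(6,2,2,2,2)$. The point $x=\frac12(13,3,3,3,3)$ satisfies the system, and $\lambda=5/4$. It is weakly sub-majorized by $q^\lambda=\frac34q^1+\frac14q^2=\frac14(27,8,5,5,5)$.

## 4 Vertices and facets

The other structural results of [1] on $Q(q;k)$ follow from the same functions $f_r$. Let $M$ be the set of those integers $m\le m_0$ that equal $\lfloor\bar q_s\rfloor$ or $\lceil\bar q_s\rceil$ for some $s$. Its smallest element is $q_k$ and its largest is $m_0$. The next result is Theorem 8 of [1].

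**Theorem 6** *Let $1\le k<n$ and let $q\in\mathbb Z^k$ be nonincreasing. The vertices of $Q(q;k)$ are the permutations of the vectors $q^m$ with $m\in M$.*

**Proof.** By the proof of Lemma 2, the breakpoints of the concave function $f_s$, for $s<k$, are exactly $\lfloor\bar q_s\rfloor$ and $\lceil\bar q_s\rceil$. So $q^\lambda$ depends affinely on $\lambda$ between consecutive elements of $M$. For $\lambda\le q_k$ we have $q^\lambda=(q_1,\dots,q_k,\lambda,\dots,\lambda)\le q^{q_k}$. The proof of Theorem 5 therefore shows that

$$Q(q;k)=\operatorname{conv}\{\pi q^m\mid m\in M,\ \pi\text{ a permutation}\}-\mathbb R^n_+ .$$

Thus every vertex has the stated form.

Conversely, let $m\in M$, and let $q^m=\sum_i\theta_iz^i$ be a convex combination, with positive weights, of integral points of $P(q;k)$. Put $\lambda_i=z^i_{[k]}$ and $\lambda=\sum_i\theta_i\lambda_i$. By (8), applied to the sorted vectors, and by concavity,

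$$f_r(m)=\sum_i\theta_iz^i(\mathbb N_r)\le\sum_i\theta_if_r(\lambda_i)\le f_r(\lambda)\qquad\text{for }r=0,\dots,n.$$

Taking $r=k+1$ gives $m\le\lambda$. Taking $r=k-1$ and using $m\ge q_k$ gives $Q_k-m\le Q_k-\lambda$. So $\lambda=m$, and equality holds throughout. As $m$ is a breakpoint of some $f_s$, this forces $\lambda_i=m$ for all $i$. Then $z^i(\mathbb N_r)=f_r(m)$ for all $r$, so $z^i=q^m$. Hence $q^m$ is a vertex, and by symmetry so are its permutations. $\square$

**Proposition 7** *Let $1\le k<n$ and let $q\in\mathbb Z^k$ be strictly decreasing. Every set size inequality defines a facet of $Q(q;k)$. The inequality (6) defines a facet if and only if $\delta_s>0$ and either $s=0$ or $m_s<m_0$. These facets are all distinct.*

**Proof.** The polyhedron is full-dimensional, since it contains a translate of $-\mathbb R^n_+$. No two inequalities of the system have proportional coefficient vectors. So the facets they define are distinct, and an inequality that follows from the others defines no facet.

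If $\delta_s=0$, the right side of (7) is $(Q_k-x(S))/(k-s)$, so (7) follows from (4) by (5). If $s\ge1$ and $m_s=m_0$, then (7) follows from $x(S)\le Q_s$ and the inequality for the pair $\emptyset,T$.

In the remaining cases we find $n-1$ linearly independent directions in the face $F$ defined by the inequality. By symmetry we may assume that the sets involved are initial segments. If $x_j$ has coefficient zero, then $e_j$ is a direction in $F$. If the coefficients are constant on a set $B$ and some point of $F$ is not constant on $B$, then permuting that point gives all directions $e_i-e_j$ with $i,j\in B$.

For $x(\mathbb N_r)\le Q_r$, the point $(q_1,\dots,q_k,q_k,\dots,q_k)$ thus gives $(r-1)+(n-r)=n-1$ independent directions.

For (7), equality holds at $q^{m_s}$. This vector begins with $q_1,\dots,q_s$. Its next $t-s$ components are integers with sum $(t-s)m_s+\delta_s$, so they are not all equal, because $0<\delta_s<t-s$. We obtain $n-1$ independent directions if $s=0$. If $s\ge1$ we obtain $n-2$, all of which preserve $x(\mathbb N_s)$. In that case $m_s+1\le m_0$, and $q^{m_s+1}$ also lies in $F$. The direction $q^{m_s+1}-q^{m_s}$ changes $x(\mathbb N_s)$ by $-\mu_s\ne0$, so it is independent of the others. $\square$

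The facets listed in Proposition 7 give a complete and nonredundant description, by Theorem 5. Proposition 13 of [1] has $\delta_s>0$ as the only condition, but the second condition is needed.

**Example.** Let $n=6$ and $q=(6,5,4,3,1)$, so that $m_0=m_1=3$ and $\delta_1=1$. For $s=1$ and $t=6$, inequality (6) reads $4x_1+3(x_2+\dots+x_6)\le72$. It is the sum of $x_1\le6$ and three times the $q$-average inequality $x(\mathbb N_6)\le22$, so it is redundant.

## 5 Conclusions

For nonincreasing integral $q$ and $k<n$, the integer hull $Q(q;k)$ is the union of the polyhedra $D(q^\lambda)$ over $\lambda\le m_0$. A nonincreasing $x$ lies in $D(q^\lambda)$ when $x(\mathbb N_r)\le f_r(\lambda)$ for all $r$, and the $q$-average inequalities arise from eliminating $\lambda$ from these conditions. Integrality enters through one rounding step for each $s<k$, namely the middle term of (1).
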